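# A Dichotomy for Approximate Representer Theorems on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A representer theorem confines the solution of a learning problem to a small subspace that can be chosen before the labels are seen. Exact theorems of this kind hold only for special penalties. We determine which norms admit approximate ones when the data are random and the inputs are arbitrary continuous linear functionals. Suppose that a Banach space does not contain the spaces $\ell_1^n$ uniformly, as is the case for every uniformly convex space. Then, for any $m$ independent inputs and any nondegenerate Gaussian law of the labels, some subspace of dimension polynomial in $m$ contains interpolants whose root mean square norm is within a factor $1+\varepsilon$ of the minimum. The mean of the labels may be unknown, at a cost governed by covering numbers. For independent examples with finitely many label values, a related approximation holds with basis functions that depend on the data distribution but involve only boundedly many inputs each. In every other Banach space both statements fail, and for some inputs even a constant factor requires dimension $\exp(c\sqrt m)$.

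## 1. Introduction

Many learning methods select a predictor $w$ from a normed space $X$ by minimizing a functional

$$J(w)=\frac1m\sum_{i=1}^m V(\langle w,x_i\rangle,y_i)+\gamma\,\Omega(w), \tag{1}$$

or by minimizing the penalty $\Omega$ among the predictors that fit the data exactly. The inputs $x_i$ are linear functionals on $X$, the labels $y_i$ are real, and $\gamma>0$.

When $\Omega$ is a Hilbert norm, the classical *representer theorem* places a solution in the span of the inputs (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001). Essentially only radial penalties have this property (Argyriou et al., 2009; Dinuzzo & Schölkopf, 2012; Yu et al., 2013). Argyriou & Dinuzzo (2014) replaced the span by a sum $\sum_i S(x_i)$, where $S$ attaches a subspace of bounded dimension to each input. For regular quasilinear maps $S$ they characterized the admissible penalties by orthomonotonicity. Their formulation isolates what makes these theorems useful: the subspace is small and does not depend on the labels.

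Outside Hilbert spaces this feature is usually lost. Representer theorems in Banach spaces describe the solution as a nonlinear image of the span of the inputs (Zhang & Zhang, 2012; Schlegel, 2018; Unser, 2021), or as a combination of atoms chosen with knowledge of the labels (Boyer et al., 2019). One exception is $\ell_p$ regularization with an even integer conjugate exponent, where tensor kernels give a subspace of polynomial dimension (Salzo et al., 2018). The result closest to ours is an observation of Kur & Bizeul (2026, Section 4.6). For Gaussian labels, linearizing the minimum norm interpolant increases its root mean square norm by at most the $K$-convexity constant of the space, which they compare to a representer theorem on average.

In this paper, we ask for which norms a small label-independent subspace contains *nearly optimal* solutions for random data. The answer is a dichotomy, and it requires no smoothness or symmetry of the norm.

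If $X$ does not contain $\ell_1^n$ uniformly, the factor $1+\varepsilon$ is attained for Gaussian labels in dimension $m^K$, where $K$ depends only on $X$ and $\varepsilon$. The subspace can be built by solving polynomially many problems with simulated labels. For independent examples with finitely many label values, we also recover the form proposed by Argyriou & Dinuzzo (2014), with subspaces attached to tuples of at most $K$ inputs. Here the error is $\varepsilon$ times the norm and the training and test errors of the original estimator, and the result covers all Lipschitz convex losses and penalties.

If $X$ does contain $\ell_1^n$ uniformly, there are inputs for which every subspace of dimension $N$ loses a factor of at least $c\sqrt m/\log(N+1)$. Thus no norm has intermediate behavior. A constant factor in dimension $\exp(o(\sqrt m))$, for all inputs, already implies the factor $1+\varepsilon$ in polynomial dimension.

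Our subspaces depend on the law of the data, or on a class containing it, and Example 4.4 shows that this cannot be avoided in general. The deep ingredients of the proofs are two theorems of Pisier, recalled in Section 2. Our use of holomorphy to discard high degrees is dual to the tail space estimates of Mendel & Naor (2014), and conformal maps were used for a related purpose by Eskenazis & Ivanisvili (2020). The smoothing step is a variant of bagging (Breiman, 1996), whose effect on $U$-statistics was studied by Buja & Stuetzle (2006).

## 2. Mathematical Preliminaries

This section collects the facts we quote and derives the approximation lemma used in Section 3.

### 2.1. Notational conventions

Throughout, $X$ is a real Banach space with dual $X^*$ and complexification $X_{\mathbb C}$. We write $|\cdot|$ for the Euclidean norm, $\mathbb N_m$ for $\{1,\dots,m\}$, and $g,g'$ for independent standard Gaussian vectors in $\mathbb R^m$. Random vectors in $X$ are strongly measurable, and $\|w\|_s=(\mathbb E\|w\|^s)^{1/s}$.

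Let $z_1,\dots,z_n$ be independent random variables and let $\mathbb E_i$ denote integration over $z_i$. An integrable function $w$ of these variables has the decomposition of Hoeffding (1948),

$$w=\sum_{I\subseteq\mathbb N_n}w_I,\qquad w_I=\prod_{i\in I}(Id-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,w,$$

in which $w_I$ depends only on $z_I=(z_i)_{i\in I}$. For $\zeta\in\mathbb C$ we set

$$T_\zeta w=\prod_{i=1}^n\big(\zeta\,Id+(1-\zeta)\mathbb E_i\big)w=\sum_I\zeta^{|I|}w_I .$$

For $\zeta\in[0,1]$ this is an average of conditional expectations. For $|\zeta|\le1$ it is a contraction on *scalar* $L_2$, because the components $w_I$ are then orthogonal.

The Gaussian analogue is $U_\rho f(v)=\mathbb E f(\rho v+\sqrt{1-\rho^2}\,g')$. On polynomials it extends to $U_\zeta=\sum_j\zeta^jP_j$, where $P_j$ is the projection onto the Hermite polynomials of degree $j$. We use the inequality $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$ of Nelson (1973) in two ways. It gives $\|\nu(g)\|_4\le\sqrt3\,\|\nu(g)\|_2$ for every norm $\nu$, and $\|h\|_4\le3^{j/2}$ for every normalized Hermite polynomial $h$ of degree $j$.

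### 2.2. B-Convex Spaces

**Definition 2.1.** *The space $X$* contains $\ell_1^n$ uniformly *if for every $n$ there are $e_1,\dots,e_n\in X$ such that*

$$\sum_j|c_j|\le\Big\|\sum_jc_je_j\Big\|\le2\sum_j|c_j|,\qquad\forall c\in\mathbb R^n.$$

*Otherwise $X$ is called* B-convex.

Uniformly convex spaces are B-convex. The property is preserved by equivalent norms, subspaces and finite direct sums. We quote three further results.

**Fact 1** (see Maurey, 2003)**.** *The space $X$ is B-convex if and only if $X^*$ is. In that case there are $p\in(1,2]$ and $\tau<\infty$ such that $\mathbb E\|\sum_lY_l\|^p\le\tau^p\sum_l\mathbb E\|Y_l\|^p$ for all independent centered random vectors $Y_l$ in $X$.*

**Fact 2** (Pisier, 1982)**.** *If $X$ is B-convex, there are $\theta\in(0,\pi/2)$ and $B\ge1$, depending only on $X$, such that*

$$\|T_\zeta w\|_s\le B\|w\|_s,\qquad\forall\zeta\in D_\theta:=\{e^{-t}:t\neq0,\ |\arg t|<\theta\}\cup\{0\}.$$

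*This holds for $s\in\{2,4\}$, every finite product of probability spaces and every $w\in L_s(X_{\mathbb C})$.*

This is Pisier's theorem on commuting contractive projections, applied to the projections $\mathbb E_i$ of $L_s(X_{\mathbb C})$.

**Fact 3** (Pisier; see Milman & Schechtman, 1986, Chapter 14, and Pisier, 1989, Chapter 2)**.** *Let $\xi$ be a standard Gaussian vector or a vector of independent uniform signs. If $w(\xi)$ takes values in a normed space of dimension at most $N$, then*

$$\Big\|\sum_i\xi_i\,\mathbb E[\xi_iw]\Big\|_2\le C_0\log(N+1)\,\|w\|_2,$$

*where $C_0$ is an absolute constant.*

The Gaussian form of Fact 2 is standard. We include its derivation.

**Lemma 2.1.** *If $X$ is B-convex, then $\|U_\zeta f\|_4\le B\|f\|_4$ for all $\zeta\in D_\theta$ and all polynomials $f:\mathbb R^m\to X_{\mathbb C}$.*

*Proof.* Write $g=n^{-1/2}(g^1+\dots+g^n)$ with independent standard Gaussian vectors $g^l$. Apply $T_\zeta$ to $f(g)$ as a function of these $n$ variables, and then condition on $g$. The result is

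$$\sum_{l=0}^n\binom nl\zeta^l(1-\zeta)^{n-l}U_{l/n}f,$$

and its norm is at most $B\|f\|_4$. The coefficient of $P_jf$ in this sum is the $n$-th Bernstein polynomial of $t^j$, evaluated at $\zeta$. It tends to $\zeta^j$ as $n\to\infty$. □

### 2.3. Truncation to Bounded Degree

Since $D_\theta$ contains only a small disc about the origin, we cannot simply truncate the power series of $T_\rho$ when $\rho$ is close to $1$. A change of variable removes this difficulty.

**Lemma 2.2.** *There is $a=a(\theta)$ with the following property. For $\frac12\le\rho<1$ and $0<\delta\le\frac12$, there are $k\le(1-\rho)^{-a}\log(1/\delta)$ and real numbers $\lambda_0=1$, $\lambda_1=\rho$, $\lambda_2,\dots,\lambda_k$ such that*

$$\Big\|\sum_{j\le k}\lambda_jq_j-q(\rho)\Big\|\le\delta\sup_{\zeta\in D_\theta}\|q(\zeta)\|$$

*for every polynomial $q(\zeta)=\sum_jq_j\zeta^j$ with coefficients in a complex Banach space.*

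*Proof.* The set $D_\theta$ is open, lies in the unit disc and contains $[0,1)$. At the origin, it contains the disc of radius $e^{-\pi/\tan\theta}$. Since $-\log(1-v)=v+O(v^2)$, it also contains $\{1-v:0<|v|<v_0,\ |\arg v|<\theta/2\}$ for some $v_0\in(0,1)$.

The function $\varphi(\omega)=1-(1-\omega)^\alpha$ maps the unit disc into

$$\{1-v:\ 0<|v|\le2^\alpha,\ |\arg v|\le\alpha\pi/2\}.$$

As $\alpha\to0$, the part of this set with $|v|\ge v_0$ shrinks to the segment $[0,1-v_0]$. We may therefore fix $\alpha=\alpha(\theta)\in(0,1)$ so that $\varphi$ takes values in $D_\theta$.

Let $s$ be the supremum in the statement and expand $q(\varphi(\omega))=\sum_jc_j\omega^j$. Cauchy's inequalities give $\|c_j\|\le s$. As $\varphi(0)=0$, we have $c_0=q_0$ and $c_1=\alpha q_1$. For $j\ge1$, the vector $c_j$ is a combination of $q_1,\dots,q_j$ with real coefficients that do not depend on $q$.

Put $t=1-(1-\rho)^{1/\alpha}$, so that $\varphi(t)=\rho$. The partial sum $\sum_{j\le k}c_jt^j$ has the form $\sum_{j\le k}\lambda_jq_j$ with $\lambda_0=1$. It differs from $q(\rho)$ by at most $\beta s$, where $\beta=t^{k+1}/(1-t)$. The choice $q(\zeta)=\zeta$ shows that $|\lambda_1-\rho|\le\beta$. Replacing $\lambda_1$ by $\rho$ therefore adds an error of at most $\beta\|q_1\|\le\beta s/\alpha$.

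It remains to ensure that $2\beta/\alpha\le\delta$. This holds for

$$k=\Big\lceil\frac1{1-t}\log\frac{2}{\alpha\delta(1-t)}\Big\rceil,$$

which satisfies the stated bound if $a$ is large enough. □

## 3. Characterization of Approximate Representer Theorems

We consider two settings. In the first, the inputs $x_1,\dots,x_m\in X^*$ are fixed and linearly independent. Let $Lw=(\langle w,x_i\rangle)_{i\le m}$ and, for a subspace $E\subseteq X$, let

$$\nu_E(y)=\inf\{\|w\|:w\in E,\ Lw=y\},$$

with $\inf\emptyset=+\infty$. The function $\nu:=\nu_X$ is a norm on $\mathbb R^m$.

**Definition 3.1.** *The* approximation ratio *of $E$ for a random label vector $y$ is*

$$r(E,y)=\frac{\|\nu_E(y)\|_2}{\|\nu(y)\|_2}.$$

An exact representer theorem gives ratio $1$. We study labels $y=\mu+g$ consisting of a signal and noise. Any nondegenerate Gaussian noise reduces to this case by an invertible linear recombination of the constraints.

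In the second setting, the examples $z_i=(x_i,y_i)$ are independent and the labels belong to a finite set $\mathcal Y\subset\mathbb R$. We assume that $\langle u,x_i\rangle$ is measurable for each $u\in X$. An *estimator* is a function $w(z_1,\dots,z_m)\in X$ with $\|w\|_2<\infty$, for instance a minimizer of (1). Its training and test errors are given by

$$\mathrm{Tr}(w)^2=\frac1m\sum_i\mathbb E(\langle w,x_i\rangle-y_i)^2,\qquad\mathrm{Te}(w)^2=\frac1m\sum_i\mathbb E(\langle w,x_i'\rangle-y_i')^2,$$

where $(x_i',y_i')_{i\le m}$ is an independent copy of the sample.

**Definition 3.2.** *An estimator $w$ has* order at most $k$ *if there are subspace-valued maps $S_I$, with $\dim S_I(x_I)\le|\mathcal Y|^{|I|}$, such that almost surely*

$$w\in\sum_{I\subseteq\mathbb N_m,\ |I|\le k}S_I(x_I).$$

*It has* size at most $N$ *if it lies in a subspace of dimension at most $N$ that is determined, in any manner, by the inputs.*

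Order one is the form studied by Argyriou & Dinuzzo (2014), up to one fixed vector and without their algebraic conditions on $S$. Order at most $k$ implies size at most $(1+m|\mathcal Y|)^k$.

**Theorem 3.1.** *Let $X$ be a real Banach space.*

1. *Suppose that $X$ is B-convex. There is a constant $A=A(X)$ such that the following hold for all $m\ge2$ and $0<\varepsilon\le\frac12$, with $K=\varepsilon^{-A}$.*

   (a) *Fix linearly independent inputs and a set $\mathcal M\subset\mathbb R^m$ covered by $M$ Euclidean balls of radius $R\ge0$. There is a subspace $E$ such that*
   $$\dim E\le M\,m^{K(1+R^2)}\quad\text{and}\quad r(E,\mu+g)\le1+\varepsilon,\quad\forall\mu\in\mathcal M .$$

   (b) *For independent examples with labels in a finite set, let $w$ be an estimator with finite training and test errors. There is an estimator $\tilde w$ of order at most $K$ such that*
   $$\|\tilde w\|_2\le(1+\varepsilon)\|w\|_2,\qquad\mathrm{Te}(\tilde w)\le(1+\varepsilon)\mathrm{Te}(w),$$
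   $$\mathrm{Tr}(\tilde w)\le(1+\varepsilon)\mathrm{Tr}(w)+\varepsilon\,\mathrm{Te}(w).$$
   *Moreover, if $\Omega$ and all the functions $V(\cdot,y)$ in (1) are convex and $1$-Lipschitz, then*
   $$\mathbb EJ(\tilde w)\le\mathbb EJ(w)+\varepsilon\big(\mathrm{Tr}(w)+\mathrm{Te}(w)+\gamma\|w\|_2\big).$$

2. *Suppose that $X$ is not B-convex. The following hold for every $m\ge2$, with an absolute constant $c>0$.*

   (a) *There are linearly independent inputs such that, for all $N\ge1$, every subspace $E$ of dimension at most $N$ satisfies*
   $$r(E,g)\ge\frac{c\sqrt m}{\log(N+1)}.$$

   (b) *There are i.i.d. examples with labels $\pm1$ and an estimator $w$ with $\mathrm{Tr}(w)\le\frac1{100}$ and $\mathrm{Te}(w)\le\sqrt2$ for which the following is true. For all $N\ge1$, every estimator $\tilde w$ of size at most $N$ with $\mathrm{Tr}(\tilde w)\le\frac12$ satisfies*
   $$\|\tilde w\|_2\ge\frac{c\sqrt m}{\log(N+1)}\,\|w\|_2 .$$

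*In particular, each of the properties 1(a) and 1(b) is equivalent to B-convexity.*

*Proof.* **Part 1(a).** Since we may add subspaces, it suffices to treat a single ball, with center $\mu_0$. The plan is to smooth the solution map, replace it by a polynomial in the labels, and take the span of the coefficients.

Put $\eta=\varepsilon/5$. Choose a measurable map $w:\mathbb R^m\to X$ with

$$Lw(y)=y,\qquad\|w(y)\|\le(1+\eta)\nu(y). \tag{2}$$

To obtain one, pick nearly optimal interpolants on a fine finite net of the unit sphere of $\nu$. Correct the remainder with a fixed linear right inverse of $L$, and extend by homogeneity.

Let $\rho=(1+\eta^2)^{-1/2}$ and $f(v)=w(\mu_0+v/\rho)$. Then $U_\rho f(v)=\mathbb E\,w(\mu_0+v+\eta g')$. Writing $\sigma_0=\|\nu(g)\|_2$, we obtain for *every* $v\in\mathbb R^m$

$$LU_\rho f(v)=\mu_0+v,\qquad\|U_\rho f(v)\|\le(1+\eta)\big(\nu(\mu_0+v)+\eta\sigma_0\big). \tag{3}$$

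Apply Lemma 2.2 with this $\rho$ and

$$\delta=\frac{\eta\,e^{-R^2/4}}{10B(1+R)},$$

and set $Q=\sum_{j\le k}\lambda_jP_j$. By Lemmas 2.1 and 2.2, the operator $Q-U_\rho$ has norm at most $B\delta$ on the polynomials in $L_4(X)$. These are dense, and both operators are continuous, so

$$\|Qf-U_\rho f\|_4\le B\delta\|f\|_4. \tag{4}$$

The function $Lf$ is affine, and $Q$ agrees with $U_\rho$ on affine functions. Hence

$$LQf(v)=QLf(v)=\mu_0+v. \tag{5}$$

Let $E$ be the span of the coefficients of the polynomial $Qf$. Its dimension is at most $(m+1)^k\le m^{2k}$. Since $1-\rho\ge\eta^2/4$, we have $k\le(4/\eta^2)^a\log(1/\delta)$. Therefore $2k\le K(1+R^2)$ for a suitable $A$.

Now let $\mu=\mu_0+h$ with $|h|\le R$, and let $\sigma=\|\nu(\mu+g)\|_2$. We need three bounds:

- Jensen's inequality gives $\nu(\mu)\le\sigma$.
- The identity $2g=(\mu+g)-(\mu-g)$ gives $\sigma_0\le\sigma$.
- The identity $h=\mathbb E[\langle h,g\rangle g]$ gives $\nu(h)\le R\sigma_0$.

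Together with (2), they yield

$$\|f\|_4\le2\big(\nu(\mu_0)+2\sqrt3\,\sigma_0\big)\le10(1+R)\sigma .$$

The density of $h+g$ with respect to the law of $g$ has $L_2$ norm $e^{|h|^2/2}$. By the Cauchy–Schwarz inequality and (4),

$$\|(Qf-U_\rho f)(h+g)\|_2\le e^{R^2/4}B\delta\|f\|_4\le\eta\sigma. \tag{6}$$

By (5), the vector $Qf(h+g)\in E$ interpolates $\mu+g$. Combining (3) and (6), we conclude that

$$\|\nu_E(\mu+g)\|_2\le(1+\eta)^2\sigma+\eta\sigma\le(1+4\eta)\sigma .$$

**Part 1(b).** Apply Lemma 2.2 with $\rho=1-\varepsilon/2$ and $\delta=\varepsilon/(4B)$, so that $k\le K$ for a suitable $A$. Define

$$\tilde w=\sum_{|I|\le k}\lambda_{|I|}w_I,\qquad S_I(x_I)=\operatorname{span}\{w_I(x_I,u):u\in\mathcal Y^I\}.$$

Then $\tilde w$ has order at most $k$. Fact 2 and Lemma 2.2, applied to $q(\zeta)=T_\zeta w$, give

$$\|\tilde w-T_\rho w\|_2\le\tfrac\varepsilon4\|w\|_2. \tag{7}$$

As $T_\rho$ is a contraction, the bound on $\|\tilde w\|_2$ follows.

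The inputs may have large norms, so (7) does not control predictions. We apply Lemma 2.2 to the residuals directly. Let

$$a_i=\langle w,x_i\rangle-y_i,\qquad b_i=\langle\mathbb E_iw,x_i\rangle-y_i .$$

We measure $m$-tuples of scalar random variables in the norm $(\frac1m\sum_i\mathbb E|a_i|^2)^{1/2}$. The tuple $(a_i)$ has norm $\mathrm{Tr}(w)$. Since $\mathbb E_iw$ is independent of $z_i$, Jensen's inequality shows that $(b_i)$ has norm at most $\mathrm{Te}(w)$.

Let $T^{(i)}_\zeta$ be the product defining $T_\zeta$ with the $i$-th factor omitted. It commutes with evaluation at $x_i$ and fixes $y_i$. Therefore

$$\langle T_\zeta w,x_i\rangle-y_i=T^{(i)}_\zeta\big[\zeta a_i+(1-\zeta)b_i\big]. \tag{8}$$

The tuple (8) is a polynomial in $\zeta$. Its norm is at most $\mathrm{Tr}(w)+2\mathrm{Te}(w)$ on the unit disc, and at most $\mathrm{Tr}(w)+\frac\varepsilon2\mathrm{Te}(w)$ at $\zeta=\rho$. Because $\lambda_0=1$, the combination of its coefficients in Lemma 2.2 is exactly the tuple of training residuals of $\tilde w$. Thus the training residuals of $\tilde w$ and $T_\rho w$ differ in norm by at most

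$$\tfrac\varepsilon4\big(\mathrm{Tr}(w)+2\mathrm{Te}(w)\big). \tag{9}$$

This proves the bound on $\mathrm{Tr}(\tilde w)$.

The test residuals of $T_\zeta w$ are $T_\zeta[\langle w,x_i'\rangle-y_i']$, where $T_\zeta$ acts on the training sample only. Their norm is at most $\mathrm{Te}(w)$ on the unit disc. The same lemma gives $\mathrm{Te}(\tilde w)\le(1+\delta)\mathrm{Te}(w)$.

For the last assertion, convexity gives $\mathbb E\Omega(T_\rho w)\le\mathbb E\Omega(w)$. By (8), convexity and the Lipschitz condition,

$$\begin{aligned}\mathbb EV(\langle T_\rho w,x_i\rangle,y_i)&\le\rho\,\mathbb EV(y_i+a_i,y_i)+(1-\rho)\,\mathbb EV(y_i+b_i,y_i)\\&\le\mathbb EV(y_i+a_i,y_i)+\tfrac\varepsilon2\,\mathbb E(|a_i|+|b_i|).\end{aligned}$$

Hence $\mathbb EJ(T_\rho w)\le\mathbb EJ(w)+\frac\varepsilon2(\mathrm{Tr}(w)+\mathrm{Te}(w))$. We pass from $T_\rho w$ to $\tilde w$ using (7) and (9).

**Part 2.** Let $n\ge m$. By Fact 1, $X^*$ contains vectors $e_t$, indexed by $t\in\{-1,1\}^n$, that satisfy the inequalities of Definition 2.1. With $t$ uniformly distributed, define

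$$x^j=\mathbb E_t[t_je_t],\qquad j\in\mathbb N_n .$$

Khintchine's inequality gives $\|\sum_jc_jx^j\|\ge\mathbb E_t|\sum_jc_jt_j|\ge|c|/\sqrt3$. So the $x^j$ are linearly independent and, by duality,

$$\text{every }y\in\mathbb R^n\text{ has an interpolant of norm at most }2|y|. \tag{10}$$

Take distinct indices $j_1,\dots,j_m$. Let $\xi\in\mathbb R^m$ be standard Gaussian or a vector of independent uniform signs. Let $u(\xi)$ be square integrable with values in a subspace of dimension at most $N$, and put $u_i=\mathbb E[\xi_iu]$. Then

$$\begin{aligned}\mathbb E\sum_i\xi_i\langle u,x^{j_i}\rangle&=\mathbb E_t\Big\langle\sum_it_{j_i}u_i,\ e_t\Big\rangle\le2\,\mathbb E_t\Big\|\sum_it_{j_i}u_i\Big\|\\&\le\sqrt{2\pi}\,\Big\|\sum_i\xi_iu_i\Big\|_2\le C_1\log(N+1)\|u\|_2,\end{aligned} \tag{11}$$

where $C_1=\sqrt{2\pi}\,C_0$. The second inequality follows by conditioning on the signs of $\xi$, and the third is Fact 3.

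For (a), take $n=m$ and the inputs $x^1,\dots,x^m$. By (10), $\|\nu(g)\|_2\le2\sqrt m$. If $L(E)\ne\mathbb R^m$, the ratio is infinite. Otherwise choose, as in (2), interpolants $u(y)\in E$ with $\|u(y)\|\le2\nu_E(y)$. The left side of (11) then equals $m$, so

$$\|\nu_E(g)\|_2\ge\frac{m}{2C_1\log(N+1)} .$$

For (b), take $n=10^4m^2$. Let each input be uniform on $\{x^1,\dots,x^n\}$ and each label an independent uniform sign. The event $G$ that the inputs are distinct has probability at least $1-10^{-4}$.

On $G$, use (10) to choose $w$ of norm at most $2\sqrt m$ that fits the sample and vanishes on the remaining $x^j$. Outside $G$, put $w=0$. Then $\mathrm{Tr}(w)\le\frac1{100}$. All predictions of $w$ lie in $\{0,\pm1\}$ and are independent of the test label, so $\mathrm{Te}(w)\le\sqrt2$.

If $\mathrm{Tr}(\tilde w)\le\frac12$, then

$$\mathbb E\Big[1_G\sum_iy_i\langle\tilde w,x_i\rangle\Big]\ge m\big(\mathbb P(G)-\mathrm{Tr}(\tilde w)\big)\ge\frac m4 .$$

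If $\tilde w$ also has size at most $N$, then (11), applied conditionally on the inputs, bounds the left side by $C_1\log(N+1)\|\tilde w\|_2$. Since $\|w\|_2\le2\sqrt m$, this proves (b).

Finally, for $\varepsilon=\frac1{10}$ and large $m$, part 2(a) contradicts 1(a) and part 2(b) contradicts 1(b). □

**Remark 3.1.** In any Banach space, some subspace of dimension $m$ has ratio $O(\sqrt m)$ for all labels (Garling & Gordon, 1971). For the inputs of part 2(a), a polynomial increase in dimension improves this general bound by at most a factor of order $\log m$.

### 3.1. Penalized Least Squares

Part 1(a) is not limited to interpolation.

**Corollary 3.1.** *Let $X$ be B-convex and let $m,\varepsilon,\mathcal M,M,R$ be as in part 1(a). For arbitrary inputs and $\gamma>0$, put $J_y(w)=|Lw-y|^2+\gamma\|w\|^2$. After enlarging $A(X)$, there is a subspace $E$ of dimension at most $Mm^{K(1+R^2)}$ such that*

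$$\mathbb E\inf_{w\in E}J_{\mu+g}(w)\le(1+\varepsilon)^2\,\mathbb E\inf_{w\in X}J_{\mu+g}(w),\qquad\forall\mu\in\mathcal M .$$

*Proof.* Apply part 1(a) to the B-convex space $X\oplus_2\ell_2$ and the independent functionals $(u,s)\mapsto\gamma^{-1/2}\langle u,x_i\rangle+s_i$. For these functionals $\nu(y)^2=\inf_XJ_y$. Project the resulting subspace onto $X$. □

### 3.2. Constructing the Subspace

The subspace can be found with nothing more than a solver for the original problem, in the manner of reduced basis methods. Recall that $(\mathbb R^m,\nu)$ has an Auerbach basis $y^1,\dots,y^m$: its vectors and its coordinate functionals all have norm one.

**Proposition 3.1.** *Consider part 1(a) with $M=1$, and let $\mu_0$, $\rho$ and $w(\cdot)$ be as in its proof. Enlarge $A(X)$ if necessary, and draw $n=\lfloor m^{K(1+R^2)}\rfloor-m$ independent standard Gaussian vectors $g^l$. With probability at least $\frac12$, the conclusion holds for*

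$$E=\operatorname{span}\{w(y^j),\ w(\mu_0+g^l/\rho):\ j\in\mathbb N_m,\ l\in\mathbb N_n\}.$$

*Proof.* Define a linear map $H$ by $Hy^j=w(y^j)$. Then $LH=Id$ and $\|Hy\|\le2m\,\nu(y)$. The function $u=f-HLf$ takes values in $\ker L$ and satisfies $\|u\|_4\le(2m+1)\|f\|_4$. In terms of the normalized Hermite polynomials $h_\alpha$,

$$Qf(v)=H(\mu_0+v)+\sum_{|\alpha|\le k}\lambda_{|\alpha|}h_\alpha(v)\,\mathbb E[h_\alpha u].$$

Here $|\lambda_j|\le2$, by Lemma 2.2 applied to $\zeta^j$.

Replace each expectation by its empirical mean over $g^1,\dots,g^n$. The new polynomial takes values in $E$ and still satisfies (5). By Fact 1, each empirical mean has expected error at most $2\tau n^{1/p-1}3^{k/2}\|u\|_4$. The expected $L_4$ distance between the two polynomials is therefore at most

$$4\tau(3m+3)^k(2m+1)\,n^{1/p-1}\|f\|_4 .$$

For large enough $A$ this is at most $\frac12B\delta\|f\|_4$. By Markov's inequality, with probability at least $\frac12$ the new polynomial satisfies (4) with twice the right side. The rest of the proof of part 1(a) then gives the ratio $1+5\eta=1+\varepsilon$. □

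## 4. Examples of Representer Theorems

We first place some familiar penalties on the two sides of the dichotomy. We then show that the main features of the bound in part 1(a) are necessary.

**Example 4.1** (Uniformly convex penalties)**.** *For $1<p<\infty$, part 1 applies to $\ell_p$, $L_p$, the Sobolev spaces $W^{s,p}$ and the Schatten class $\mathcal S_p$, each with any equivalent norm.*

The constant $A$ depends only on the constants in Facts 1 and 2, and subspaces inherit these. The bounds are therefore uniform in the number of features or the size of the matrices. For instance, Argyriou & Dinuzzo (2014) consider two-sided matrix penalties. The norm $\|C_1W\|_{\mathcal S_p}+\|WC_2\|_{\mathcal S_p}$, with $C_1$ invertible, defines a subspace of $\mathcal S_p\oplus_1\mathcal S_p$. Its exponent $K$ depends only on $p$ and $\varepsilon$.

On a Hilbert space, the last inequality of part 1(b) holds for every convex $1$-Lipschitz penalty, whether or not it is orthomonotone.

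**Example 4.2** (Sparse and uniform norms)**.** *Part 2 applies to $\ell_1$, the measures on an interval with the total variation norm, the trace class, $c_0$ and $C[0,1]$. For $\ell_1$, a bounded ratio can require dimension exponential in $m$.*

To see the last claim, index $\ell_1$ by a countable dense subset of the unit sphere of $\mathbb R^m$, and let $Lw=\sum_tw(t)\,t$. Then $\nu(y)=|y|$. If $\dim E=N$, summing the absolute values of an Auerbach basis of $E$ gives a sequence $d\ge0$ with $\sum_td(t)=N$ and $|w(t)|\le\|w\|d(t)$ on $E$.

For a unit vector $v$ and $s>0$, pairing the equation $Lw=v$ with $v$ yields

$$\frac1{\nu_E(v)}\le s+\sum_td(t)\,1_{\{|\langle v,t\rangle|>s\}} .$$

The average of the right side over $v$ is at most $s+2Ne^{-ms^2/2}$. For $s^2=2\log(2Nm)/m$ this is at most $2s$. By Jensen's inequality and homogeneity, $r(E,g)\ge\sqrt{m/(8\log(2Nm))}$.

**Example 4.3** (The exponent must grow)**.** *Let $X=L_p$ with $1<p<\infty$, and suppose that the conjugate exponent $q$ is not an even integer. For arbitrarily large $j$ there are $\varepsilon_j,c_j>0$ such that, for every $m$ and suitable inputs, $r(E,g)\le1+\varepsilon_j$ implies $\dim E\ge c_jm^j$.*

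Realize $L_p$ over a sequence $t=(t_i)$ of independent standard Gaussian variables and take $x_i=t_i$. By the equality case of Hölder's inequality, the minimum norm interpolant of a unit vector $v$ is $\psi(\langle v,t\rangle)$, where $\psi(s)$ is a fixed multiple of $\operatorname{sign}(s)|s|^{q-1}$. This function is not a polynomial, so its Hermite coefficient of degree $j$ is nonzero for infinitely many $j$. Fix such a $j$.

If $r(E,g)\le1+\varepsilon$ with $\varepsilon\le1$, Markov's inequality gives $\nu_E(v)^2\le(1+6\varepsilon)\nu(v)^2$ on at least half of the sphere. For these $v$, uniform convexity shows that the distance from $\psi(\langle v,t\rangle)$ to $E$ tends to zero with $\varepsilon$, uniformly in $m$.

The projection $P_j$ is bounded from $L_p$ to $L_2$, by hypercontractivity. Hence, for small $\varepsilon$, the unit vectors $H_v=h_j(\langle v,t\rangle)$ lie within $\frac12$ of $P_jE$ on half of the sphere. Let $\Pi$ be the orthogonal projection onto $P_jE$, and let $v,v'$ be independent and uniform on the sphere. Since $\langle H_v,H_{v'}\rangle=\langle v,v'\rangle^j$, the Cauchy–Schwarz inequality for the trace gives

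$$\tfrac38\le\mathbb E\|\Pi H_v\|^2\le\big(\dim E\cdot\mathbb E\langle v,v'\rangle^{2j}\big)^{1/2}\le\big(\dim E\cdot(2j-1)!!\,m^{-j}\big)^{1/2}.$$

In particular, these spaces have no exact representer theorem of polynomial size.

**Example 4.4** (Arbitrary signals cannot be allowed)**.** *There is a space isomorphic to a Hilbert space with the following property. For every $m$ there are inputs such that, for every integer $1\le n\le e^{m/1024}$, some $n$ signals $\mu_j$ of length $16\sqrt m$ force $\dim E\ge n/128$ whenever $r(E,\mu_j+g)\le2$ for all $j$.*

Put $n_0=\lfloor e^{m/1024}\rfloor$. A random choice gives unit vectors $v_1,\dots,v_{n_0}\in\mathbb R^m$ with $|\langle v_i,v_j\rangle|\le\frac1{16}$ for $i\ne j$. Equip $\mathbb R^m\oplus\mathbb R^{n_0}$ with the norm whose unit ball is the convex hull of the Euclidean ball and the points $\pm16(v_j,e_j)$, where $e_j$ is the standard basis. This norm is within a factor $16\sqrt2$ of the Euclidean norm. Let $L$ be the projection onto $\mathbb R^m$ and $\mu_j=16\sqrt m\,v_j$.

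We have $\|\nu(\mu_j+g)\|_2\le2\sqrt m$. If the ratio is at most $2$, Jensen's inequality gives $\nu_E(16v_j)\le4$. So $E$ contains an interpolant of $16v_j$ of the form

$$w=b+16\sum_i\beta_i(v_i,e_i),\qquad|b|+\sum_i|\beta_i|\le4 .$$

Pairing $Lw$ with $v_j$ gives $16\beta_j\ge12$. Hence $\langle w,(0,e_j)\rangle\ge8$, while $|w|\le64\sqrt2$. The orthogonal projection of $(0,e_j)$ onto $E$ thus has squared length at least $1/128$. Summing over $j\le n$ proves the claim for this $m$. The $\ell_2$ sum of these spaces serves all $m$ at once, since projecting onto a summand does not increase norms.

These signals are covered by $n$ balls of radius zero, and also by one ball of radius $R=16\sqrt m$. So in the bound $\log\dim E\le\log M+K(1+R^2)\log m$, neither the term $\log M$ nor the order $R^2$ can be improved in general.

## 5. Conclusion

We have characterized the norms for which, on random data, a label-independent subspace of polynomial dimension contains nearly optimal solutions. Exact representer theorems depend on a rigid property of the penalty. Approximate ones depend only on whether the space contains $\ell_1^n$ uniformly, a property unchanged by passing to an equivalent norm. The same condition governs representations by subspaces attached to boundedly many inputs.

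Several questions remain. We have not optimized the exponent $K$, and we do not know whether the bound $\exp(c\sqrt m)$ is attained by some space that is not B-convex. Our lower bounds use general functionals, so a particular family of inputs, such as point evaluations, may behave better. Finally, Example 4.4 excludes a polynomial bound for arbitrary labels in general B-convex spaces, but it does not settle the case of $L_p$ itself. That question is related to the uniform approximation problem studied by Bourgain (1992).
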